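# When Does a Smooth Game Have an Ordinal Potential? An Exact Cross-Derivative Test

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinal potential is a single function that ranks every unilateral deviation as the deviating player does. Monderer and Shapley (1996) characterized exact potential games by symmetry of cross-derivatives and left open the analogous question for ordinal potentials. We give necessary and sufficient derivative conditions by treating the potential as a surrogate that must be calibrated on each player's update space. Our main result concerns analytic games with single-peaked payoffs whose cross-Hessians have rank at least three along a spanning tree of players. Such a game has an ordinal potential exactly when its cross-Hessians, restricted to the players' indifference directions, are symmetric up to positive profile-dependent weights. For rank two, an explicit third-order condition is necessary and sufficient. In both cases one random profile decides the question almost surely, and a game that fails has improvement cycles in every open set. The local versions of these tests hold for smooth payoffs without analyticity or concavity. The orders are sharp: no second-order test exists for planar strategies, and no test of any finite order exists for scalar strategies.

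## 1 Introduction

Potential functions reduce the analysis of many interacting objectives to the analysis of one. For games on intervals, Monderer and Shapley [10, Theorem 4.5] showed that an exact potential exists if and only if

$$\frac{\partial^2u_i}{\partial x_i\partial x_j}=\frac{\partial^2u_j}{\partial x_i\partial x_j}\qquad\text{for all }i,j.$$

They noted that they knew no comparable characterization of differentiable *ordinal* potential games, in which only the signs of payoff changes must be matched. The ordinal notion is the relevant one when behavior depends only on comparisons, as in better-response dynamics or learning from preference feedback [2]. Ewerhart [5] obtained necessary conditions, but sufficiency remained open outside special families.

We approach the question through a criterion from surrogate training. Shen [13, Section 4.2] shows that a surrogate transfers first-order improvement to a decision objective, in every direction of a restricted update space, exactly when the two projected gradients are positively collinear. A game has one update space per player, and an ordinal potential is a surrogate that must meet this criterion on all of them. Its gradient is therefore determined up to one positive scale per player.

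The scales are unknown functions of the profile. Their derivatives disappear, however, when cross-derivatives are evaluated only along directions in which the players are indifferent. This leaves a condition on the payoffs alone, and our main task is to prove it sufficient.

**Contributions.**

- **An exact local test.** For smooth games, we characterize local ordinal potentials near regular profiles by a third-order identity. It reduces to a second-order identity when the projected cross-Hessians have rank at least two.
- **A global characterization.** For analytic single-peaked games with responsive players, the same tests characterize ordinal potentials on the whole strategy space. No regularity of the potential is assumed.
- **A dichotomy.** Each such game either has an ordinal potential or has an improvement cycle in every nonempty open set.
- **Optimal order.** For two players with $d$-dimensional strategies and invertible cross-Hessians, the least order of a test is two for $d\ge3$ and three for $d=2$. For $d=1$ no finite order suffices.

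## 2 Related Work

**Characterizations of ordinal potentials.** Voorneveld and Norde [16] characterize ordinal potential games by the absence of weak improvement cycles together with an order condition. This requires inspecting paths of every length. The closest work is Ewerhart's [5], which derives necessary cross-derivative conditions and proves them sufficient for two classes of economic games. Those conditions apply at interior equilibria or, in the working-paper version, wherever at least two first-order conditions hold. Ours apply at profiles where no player is at a best response, and they are both necessary and sufficient. Arefizadeh, Nedić and Dasarathy [1] treat exact potentials with multidimensional actions and identify subclasses of ordinal potential games.

**Calibration on restricted spaces.** From Shen [13] we take the collinearity criterion and the practice of discarding directions that cannot affect the comparison at hand. That work compares two given objectives on one space. Here the surrogate is unknown and must serve several spaces at once.

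**Geometric tools.** Deducing a potential from the inaccessibility of nearby states goes back to Carathéodory [4]. Schofield [12] used local reachability to study cycles in voting games. Our reduction from third to second order adapts the Cauchy-characteristic argument for Pfaffian systems [3]. The global proof uses Haefliger's theorem [7] and Geroch's construction of a time function from the volume of the past [6]. The lower bound uses the substitution behind Tougeron's implicit function theorem [15].

## 3 Problem Setting

**Games and potentials.** There are $n\ge2$ players. Player $i$ chooses $x_i$ in a nonempty open convex set $X_i\subseteq\mathbb R^{d_i}$ and has a $C^\infty$ payoff $u_i$ on $X=\prod_iX_i\subseteq\mathbb R^N$. An *ordinal potential* on $V\subseteq X$ is any function $P:V\to\mathbb R$ such that

$$\operatorname{sgn}\big(P(y)-P(x)\big)=\operatorname{sgn}\big(u_i(y)-u_i(x)\big)\quad\text{whenever }x,y\in V,\ x_{-i}=y_{-i}.$$

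An *improvement cycle* is a finite closed sequence of unilateral deviations, each of which strictly benefits the deviator. An ordinal potential excludes such cycles.

**Accessible gradients and projected interactions.** Let $\mathcal U_i\subseteq\mathbb R^N$ be player $i$'s coordinate subspace, and put

$$g_i=\nabla_{x_i}u_i\in\mathcal U_i,\qquad \omega_i=\langle g_i,\cdot\rangle,\qquad H_{ij}=\frac{\partial g_i}{\partial x_j}.$$

Where $g_i\ne0$, the *indifference space* of player $i$ is $K_i=\mathcal U_i\cap g_i^\perp$, with orthogonal projector $\Pi_i$. Where $g_i,g_j\neq0$ and $i\ne j$, the *projected cross-Hessian* is

$$A_{ij}=\Pi_iH_{ij}\Pi_j .$$

A profile is *active* if every $g_i$ is nonzero.

Fix a spanning tree $T$ on the players. An active profile is *regular* if $A_{ij}\ne0$ and $A_{ji}\ne0$ for every edge $ij$ of $T$. On the open set of regular profiles, define positive weights and a one-form by

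$$\lambda_1=1,\qquad \lambda_i\|A_{ij}\|_F=\lambda_j\|A_{ji}\|_F\quad(ij\in T),\qquad \omega=\sum_i\lambda_i\omega_i .$$

**Two tests.** The second-order test at an active profile is

$$\text{there are }\mu_1,\dots,\mu_n>0\text{ with }\quad\mu_iA_{ij}=\mu_jA_{ji}^{\top}\quad\text{for all }i\ne j. \tag{C2}$$

At a regular profile, any such $\mu$ is proportional to $\lambda$. The third-order test at a regular profile is

$$\omega\wedge d\omega=0. \tag{C3}$$

These involve only payoff derivatives at the given profile, of order at most two and three respectively.

**Single-peakedness and responsiveness.** The game is *single-peaked* if each function $u_i(\cdot,x_{-i})$ has exactly one critical point, this point is a nondegenerate maximum, and every set $\{y_i:u_i(y_i,x_{-i})\ge u_i(x)\}$ is compact. Payoffs that are strongly concave on $X_i=\mathbb R^{d_i}$ qualify. When $g_i(x)\neq0$, the set

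$$\{y:\ y_{-i}=x_{-i},\ u_i(y)=u_i(x)\}$$

is then diffeomorphic to $S^{d_i-1}$, by the Morse lemma and gradient flow [9, §§2–3]. We call it an *indifference sphere* of player $i$.

Player $i$ *responds to* player $j$ if $g_i$ takes two linearly independent values on each indifference sphere of $j$. This fails only when $g_i$ stays on one line through the origin over an entire sphere.

## 4 Main Results

### 4.1 Local characterization

**Eliminating the calibration scales.** Suppose that a smooth $P$ satisfies the collinearity conditions $\nabla_{x_i}P=\mu_ig_i$ with $\mu_i>0$. Differentiating in $x_j$ gives

$$\frac{\partial^2P}{\partial x_i\partial x_j}=\mu_iH_{ij}+g_i(\nabla_{x_j}\mu_i)^\top .$$

The projector $\Pi_i$ removes the last term, so symmetry of mixed partials yields (C2). The following theorem derives this condition without assuming that $P$ is smooth, and supplies the converse.

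**Theorem 1 (Local test).** *Let $V$ be an open set of regular profiles of a smooth game. The following are equivalent:*

1. *Every point of $V$ has a neighborhood containing no improvement cycle.*
2. *Every point of $V$ has a neighborhood with a smooth ordinal potential.*
3. *(C3) holds on $V$.*

*These statements imply (C2) on $V$. If, on a dense subset of $V$, $\operatorname{rank}A_{ij}\ge2$ for all edges of $T$, then they are equivalent to (C2) on $V$.*

*Proof.* See Appendix A.2.

### 4.2 When does the local test decide the whole game?

Theorem 1 says nothing at best responses or where a projected interaction vanishes. It also does not ensure that the local potentials fit together. Analyticity and the connectedness of indifference spheres resolve both issues.

**Theorem 2 (Global characterization).** *Consider a single-peaked game with real-analytic payoffs and all $d_i\ge2$. Suppose that the endpoints of each edge of $T$ respond to each other. Then almost every profile is regular, and the following are equivalent:*

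1. *The game has an ordinal potential on $X$.*
2. *Some nonempty open set contains no improvement cycle.*
3. *(C3) holds at every regular profile.*
4. *(C3) holds on a set of positive Lebesgue measure.*

*If each edge $ij$ has $\operatorname{rank}A_{ij}\ge2$ at some profile, then these are also equivalent to:*

5. *(C2) holds at every active profile.*
6. *(C2) holds on a set of positive Lebesgue measure.*

*Proof.* See Appendix A.3.

The hypotheses on interactions follow from rank bounds on the ordinary cross-Hessians.

**Corollary 3 (Ordinal Monderer–Shapley condition).** *Consider an analytic single-peaked game in which $H_{ij}$ and $H_{ji}$ have rank at least three everywhere, for each edge $ij$ of $T$. It has an ordinal potential if and only if, at every active profile, there are $\mu_1,\dots,\mu_n>0$ such that*

$$\mu_i\,v^\top\frac{\partial^2u_i}{\partial x_i\partial x_j}w=\mu_j\,v^\top\frac{\partial^2u_j}{\partial x_i\partial x_j}w
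\qquad\text{for all }i\ne j,\ v\in K_i,\ w\in K_j .$$

*If the ranks are only assumed to be at least two, it has an ordinal potential if and only if (C3) holds at every regular profile.*

*Proof.* See Appendix A.4.

***Joint interpretation.*** For the games of Theorem 2:

(i) The applicable test holds either almost everywhere or almost nowhere. Evaluating it exactly at one profile drawn from any density decides the question with probability one.

(ii) Acyclicity on one open set, however small, forces a global ordinal potential. In particular, a function that increases along all strict improvements (a generalized ordinal potential [10]) exists only if an ordinal potential does.

### 4.3 The role of the strategy dimension

The *$k$-jet* of a game at $z$ consists of $z$ and all payoff derivatives at $z$ of order at most $k$. A *test of order $k$* for a class of games is a set of $k$-jets such that a game in the class has an ordinal potential exactly when all its $k$-jets lie in the set. This covers arbitrary pointwise conditions, including those imposed only at critical profiles.

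Let $\mathcal G(n,d)$ be the class of analytic games on $(\mathbb R^d)^n$ that are strongly concave in each player's own strategy and have $H_{i,i+1}$ and $H_{i+1,i}$ invertible everywhere. Corollary 3 gives a test of order two for $d\ge3$ and of order three for $d=2$.

**Theorem 4 (Sharpness).** *The class $\mathcal G(2,2)$ has no test of order two. For every $n\ge2$, the class $\mathcal G(n,1)$ has no test of any finite order.*

*More precisely, for each such class and order $k$, some game in the class has an improvement cycle of length six, although each of its $k$-jets is also the jet of a game in the class with an analytic ordinal potential.*

*Proof.* See Appendix A.5.

Restricting these games to a box containing the cycle gives the same impossibility on compact intervals. Thus the scalar setting of Monderer and Shapley admits no analogue of their formula, whereas higher dimensions do.

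Order one is insufficient for $\mathcal G(2,d)$ with $d\ge3$. Adding affine terms to the payoffs of a quadratic exact potential game realizes every 1-jet, while the second example below has no ordinal potential.

## 5 Examples

Write $x,y\in\mathbb R^d$ for the strategies of two players.

**A game that needs variable weights.** Let $d\ge4$, $b(y)=y/(1+|y|^2)$, and

$$u_1=-|x-b(y)|^2,\qquad u_2=-|y-b(x)|^2 .$$

The cross-Hessians have rank at least $d-1$ and satisfy

$$(1+|y|^2)H_{12}=2I-4b(y)y^\top,\qquad (1+|x|^2)H_{21}^\top=2I-4x\,b(x)^\top .$$

No constant weights make them equal. However, $v\in K_1$ satisfies $v^\top b(y)=v^\top x$, and $w\in K_2$ satisfies $b(x)^\top w=y^\top w$. Both displayed matrices therefore restrict to $2I-4xy^\top$, and (C2) holds. Indeed,

$$P=2\langle x,y\rangle-|x|^2-|y|^2-|x|^2|y|^2$$

is an ordinal potential.

**A failure invisible at equilibrium.** Let $d\ge3$ and

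$$u_2=-|x|^2-|y|^2+\langle x,y\rangle,\qquad u_1=u_2+\langle x,e_1\rangle\langle y,e_2\rangle^3 .$$

This game lies in $\mathcal G(2,d)$. Its only equilibrium is the origin, where it agrees to third order with a common-interest game.

At $x=e_1/2+2e_2$ and $y=e_2$, we have $g_1=-3e_2$ and $g_2=e_1/2$. The indifference directions $v=e_1$ and $w=e_2$ give $v^\top H_{12}w=3$ and $v^\top H_{21}^\top w=0$. Hence (C2) fails, and every nonempty open set contains an improvement cycle.

## 6 Limitations

The global theorem requires analyticity, single-peakedness and responsiveness. For merely smooth payoffs we prove only the local characterization. Binding constraints can disconnect indifference sets and are not covered globally. As in the definition of [10], the global potential is not required to be continuous, and we do not show that it can be chosen so. Theorem 4 excludes finite-order pointwise tests, but not criteria that compare several profiles.

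## 7 Conclusion

Requiring one surrogate to be calibrated on every player's update space leads to an exact test for ordinal potentials. When interactions have rank at least three, the Monderer–Shapley identity needs two changes: it is restricted to indifference directions, and its two sides carry profile-dependent weights. Planar strategies require one more derivative, and for scalar strategies no finite number of derivatives is enough. Whether analyticity can be removed from the global theorem remains open.

## Appendix A Proofs

### A.1 Cited results and a bracket identity

We use three classical theorems.

- **Frobenius [3].** For a nowhere-zero one-form $\alpha$, the following are equivalent: $\alpha\wedge d\alpha=0$; the sections of $\ker\alpha$ are closed under brackets; locally $df=c\alpha$ for some functions $f$ and $c>0$. If $\alpha$ is analytic, $f$ can be chosen analytic.
- **Orbit theorem [8, 11, 14].** The points reachable from $x$ by composing flows of a family of smooth vector fields, in either time direction, form a connected immersed submanifold $O$, the *orbit* of $x$. The space $T_xO$ contains the values at $x$ of the Lie algebra generated by the family. For analytic fields, $O$ is analytic and the two spaces are equal.
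- **Haefliger [7].** An analytic codimension-one foliation of a manifold, compact or not, has no null-homotopic closed transversal.

We also use that an analytic function on a connected manifold either vanishes identically or has a nowhere dense zero set of measure zero.

The *indifference fields* of player $i$ are

$$R_i^{ab}=g_{i,a}\,\partial_{x_{i,b}}-g_{i,b}\,\partial_{x_{i,a}},\qquad 1\le a<b\le d_i .$$

They span $K_i$ where $g_i\ne0$ and vanish elsewhere. Let $\mathfrak g$ be the Lie algebra generated by the indifference fields of all players, and let $\mathfrak g(x)\subseteq\mathbb R^N$ be its space of values at $x$.

Let $Y,Z$ be smooth sections of $K_i,K_j$, with $i\ne j$. The bracket $[Y,Z]$ has component $-\partial_ZY$ in $\mathcal U_i$, component $\partial_YZ$ in $\mathcal U_j$, and no others. Differentiating $\langle g_i,Y\rangle=0$ along $Z$, and $\langle g_j,Z\rangle=0$ along $Y$, gives

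$$\omega_i([Y,Z])=Y^\top A_{ij}Z,\qquad \omega_j([Y,Z])=-Y^\top A_{ji}^\top Z. \tag{1}$$

**Lemma 5.** *At an active profile $x$, every covector annihilating $\mathfrak g(x)$ has the form $\sum_i\mu_i\omega_i$ with $\mu_iA_{ij}=\mu_jA_{ji}^\top$ for all $i\neq j$. At a regular profile, $\dim\mathfrak g(x)\ge N-1$.*

*Proof.* The covector annihilates each $K_i$, so it has the stated form. It also annihilates brackets of indifference fields, so (1) gives the equations. At a regular profile, the equations along $T$ determine $\mu$ from $\mu_1$. The annihilator therefore has dimension at most one. ∎

### A.2 Proof of Theorem 1

Statement 2 immediately implies statement 1.

**Statement 1 implies statement 3 and (C2).** Let $B\subseteq V$ be open and contain no improvement cycle, and let $x\in B$. Suppose that some $v\in\mathfrak g(x)$ has $\omega_i(v)<0$ for all $i$.

The orbit theorem, applied in $B$, gives a curve $\gamma(t)=x+tv+o(t)$ in the orbit of $x$. Starting at $\gamma(t)$, let the players return to their coordinates in $x$, one at a time. Player $i$ gains $-t\omega_i(v)+o(t)$. Fix $t>0$ so small that all these gains are positive and all the profiles lie in $B$.

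The point $\gamma(t)$ is reached from $x$ within $B$ by finitely many positive-time flows of fields $\pm R_i^{ab}$. Replace each field by $\pm R_i^{ab}+\delta g_i$, with $\delta>0$. Its flow changes only $x_i$ and increases $u_i$ at rate $\delta|g_i|^2>0$. For small $\delta$, the new path stays in $B$ and ends so near $\gamma(t)$ that the $n$ return moves remain strict improvements within $B$. This is an improvement cycle, a contradiction.

The subspace $\{(\omega_i(v))_i:v\in\mathfrak g(x)\}$ of $\mathbb R^n$ therefore misses the open negative orthant. By separation, some nonzero $\mu\ge0$ is orthogonal to it. By Lemma 5 and regularity, $\mu$ is a positive multiple of $\lambda$, (C2) holds, and $\mathfrak g(x)=\ker\omega(x)$. Thus $\ker\omega$ is locally framed by elements of $\mathfrak g$, so its sections are closed under brackets. This gives (C3).

**Statement 3 implies statement 2.** Near a given point, choose $f$ with $df=c\omega$ and $c>0$. The map $x\mapsto(u_i(x),x_{-i})$ is a submersion whose differential has kernel $K_i$. Complete it to a cubical coordinate chart. Since $df$ annihilates $K_i$, on this chart

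$$f=F_i(u_i,x_{-i}),\qquad \partial_1F_i=c\lambda_i>0 .$$

Hence $f$ is an ordinal potential on the intersection of the $n$ charts.

**(C2) implies (C3) under the rank hypothesis.** By continuity, it suffices to work on an open set where every edge has $\operatorname{rank}A_{ij}\ge2$. Put

$$E=\ker\omega,\qquad K=\bigoplus_iK_i,\qquad \nu_i=\frac{g_i}{\lambda_i|g_i|^2}.$$

Then $E$ is spanned by $K$ and the vectors $\nu_i-\nu_j$ for $ij\in T$.

For $Y\in K_i$ and $Z\in K_j$, let $a_{ij}(Y,Z)=\lambda_iY^\top A_{ij}Z$ when $i\ne j$, and let $a_{ii}=0$. By (1) and (C2), sections of $K_i$ and $K_j$ satisfy

$$[Y,Z]\equiv a_{ij}(Y,Z)(\nu_i-\nu_j)\pmod K. \tag{2}$$

This also holds for $i=j$, because $K_i$ is the tangent distribution of the level sets of $(u_i,x_{-i})$.

For sections $S,S'$ of $E$, we have $d\omega(S,S')=-\omega([S,S'])$. By (2), $d\omega$ vanishes on $K\times K$. Define

$$\beta_{ij}(W)=d\omega(\nu_i-\nu_j,W),\qquad W\in K,$$

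so that $\beta_{ij}+\beta_{jk}=\beta_{ik}$. Apply $\omega$ to the Jacobi identity for sections $Y,Z,W$ of $K_i,K_j,K_k$. Using (2), we obtain

$$a_{ij}(Y,Z)\beta_{ij}(W)+a_{jk}(Z,W)\beta_{jk}(Y)+a_{ki}(W,Y)\beta_{ki}(Z)=0. \tag{3}$$

We claim that $\beta_{ij}$ vanishes on $K_k$ for every edge $ij$ and every player $k$. Label the edge so that $j$ is the endpoint nearer to $k$ in $T$, and induct on the distance $m$ from $j$ to $k$. Fix $W\in K_k$ and read (3) as an identity between bilinear forms in $(Y,Z)$. Each of the last two terms has rank at most one, and one of them vanishes:

- If $m=0$, the second term vanishes because $a_{jj}=0$.
- If $m\ge1$, every edge on the path from $k$ to $i$ has distance at most $m-1$ from $j$. By induction and additivity, $\beta_{ki}$ vanishes on $K_j$, so the third term vanishes.

Thus $\beta_{ij}(W)a_{ij}$ has rank at most one. Since $a_{ij}$ has rank at least two, $\beta_{ij}(W)=0$, proving the claim.

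It follows that $d\omega$ vanishes on $E\times K$, that is, $[K,E]\subseteq E$. For sections $Y,Z$ of $K$ and $S$ of $E$, we then have

$$[[Y,Z],S]=[Y,[Z,S]]-[Z,[Y,S]]\in E .$$

By (2), $E$ is locally framed by sections of $K$ and their brackets. Hence $[E,E]\subseteq E$, which is (C3). ∎

### A.3 Proof of Theorem 2

Let $Z_i=\{g_i=0\}$, $M_i=X\setminus Z_i$ and $M=\bigcup_iM_i$. Nondegeneracy of the maxima makes $Z_i$ a closed submanifold of codimension $d_i\ge2$. In particular, every $M_i\cap M_j$ is connected.

Indifference spheres are compact, connected analytic manifolds. The indifference fields of a player therefore have complete flows, which act transitively on each of that player's spheres. By the orbit theorem, these flows preserve the distribution $x\mapsto\mathfrak g(x)$. They fix every point outside $M$.

**Step 1: every orbit in $M$ contains a regular profile.** Define the analytic matrix

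$$\widetilde A_{ij}=(|g_i|^2I-g_ig_i^\top)\,H_{ij}\,(|g_j|^2I-g_jg_j^\top).$$

It is nonzero exactly when $g_i$, $g_j$ and $A_{ij}$ are all nonzero. For either orientation of an edge $ij$, and each indifference sphere $L$ of $j$,

$$\widetilde A_{ij}\ne0\quad\text{on a dense open subset of }L. \tag{4}$$

Otherwise $\widetilde A_{ij}$ vanishes on $L$. Since the tangent space of $L$ is $K_j$, the unit vector $g_i/|g_i|$ is then locally constant on $L$ wherever it is defined. By analyticity, $g_i$ stays on one line through the origin over all of $L$, contradicting responsiveness.

Now let $O\subseteq M$ be an orbit. Some $g_j$ is not identically zero on $O$. For any such $j$, the orbit contains an indifference sphere of $j$. By (4), for every neighbor $i$ of $j$, neither $\widetilde A_{ij}$ nor $g_i$ vanishes identically on $O$. Propagating along $T$ shows that no factor of

$$\prod_{ij\in T}\|\widetilde A_{ij}\|_F^2\,\|\widetilde A_{ji}\|_F^2$$

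vanishes identically on the connected analytic manifold $O$. The product is therefore nonzero at some point of $O$, and that point is regular. Since the product is analytic on $X$, almost every profile is regular.

Theorem 1 now gives the implications $1\Rightarrow3\Rightarrow4$ and $1\Rightarrow2\Rightarrow4$. Steps 2–5 assume statement 4 and prove statement 1.

**Step 2: $\mathfrak g$ defines a foliation of $M$.** The regular set has countably many components, and $\omega$ is analytic on each. Hence (C3) holds throughout some component $V$. By Frobenius, $\mathfrak g(x)\subseteq\ker\omega(x)$ on $V$.

The determinant of any $N$ elements of $\mathfrak g$ thus vanishes on $V$, and by analyticity on $X$. So $\dim\mathfrak g(x)\le N-1$ everywhere. This dimension is constant on orbits, so Step 1 and Lemma 5 show that it equals $N-1$ throughout $M$. Therefore $\mathfrak g$ is the tangent distribution of an analytic codimension-one foliation $\mathcal F$ of $M$. Each indifference sphere lies in a leaf.

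**Step 3: all nonzero $g_i$ cross $\mathcal F$ in the same direction.** Suppose that $0\neq g_i(x)\in\mathfrak g(x)$. Then $S=\{i\}$ has the following property:

$$\text{at some profile }x,\qquad g_l(x)\ne0\ \text{ and }\ \mathcal U_l\subseteq\mathfrak g(x)\quad\text{for all }l\in S. \tag{5}$$

We show that any nonempty proper set $S$ with this property can be enlarged.

Choose an edge $jk$ with $j\in S$ and $k\notin S$, and let $L$ be the indifference sphere of $j$ through $x$. The flows of $j$'s indifference fields change only $x_j$, so their differentials preserve $\mathcal U_S=\bigoplus_{l\in S}\mathcal U_l$. They also preserve $\mathfrak g$. Hence $\mathcal U_S\subseteq\mathfrak g(y)$ for every $y\in L$.

By (4), choose $y\in L$ near $x$ with $\widetilde A_{kj}(y)\ne0$ and $g_l(y)\ne0$ for all $l\in S$. A covector annihilating $\mathfrak g(y)$ vanishes on $\mathcal U_j$ and equals some multiple $\mu\omega_k$ on $\mathcal U_k$. Formula (1) gives $\mu A_{kj}(y)=0$, so $\mu=0$. Thus $\mathcal U_k\subseteq\mathfrak g(y)$, and $S\cup\{k\}$ has property (5).

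Repeating this gives a point where $\mathfrak g$ has dimension $N$, contradicting Step 2. So $g_i$ is transverse to $\mathcal F$ on $M_i$.

Whether $g_i$ and $g_j$ point to the same side of $\mathcal F$ is locally constant on the connected set $M_i\cap M_j$. They do so on $V$, where $\omega(g_i)=\lambda_i|g_i|^2>0$. The fields $g_i$ therefore define a consistent *positive* side throughout $M$.

**Step 4: $\mathcal F$ has no closed transversal.** The set $M$ need not be simply connected, so we pass to a quotient. Let

$$\pi:M_1\to\mathbb R\times X_{-1},\qquad \pi(x)=(u_1(x),x_{-1}).$$

This is an analytic submersion whose fibers are the indifference spheres of player 1. Its image $M'$ is open, and each slice of $M'$ over the convex set $X_{-1}$ is a nonempty interval. A partition of unity gives a continuous section over $X_{-1}$, onto which $M'$ deformation retracts. Hence $M'$ is contractible.

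The flows of player 1's indifference fields preserve $\pi$ and $\mathfrak g$, and they act transitively on fibers. Therefore $D_{\pi(x)}=d\pi(\mathfrak g(x))$ is well defined. Since $\ker d\pi=K_1\subseteq\mathfrak g(x)$, we have $\mathfrak g(x)=d\pi^{-1}(D_{\pi(x)})$. If $\alpha$ is a local analytic defining form for $\mathcal F$ and $\sigma$ is a local analytic section of $\pi$, then $D=\ker\sigma^*\alpha$. Thus $D$ defines an analytic codimension-one foliation of $M'$.

A closed transversal of $\mathcal F$ can be moved off $Z_1$ by a small generic translation, because $Z_1$ has codimension at least two. It remains transverse, and it projects to a closed transversal in $M'$. This contradicts Haefliger's theorem.

**Step 5: construction of the potential.** For $z,x\in M$, write $z\prec x$ if a nonconstant piecewise $C^1$ path in $M$ leads from $z$ to $x$ with all its one-sided velocities strictly on the positive side. This relation is transitive. It is irreflexive, because smoothing the corners of a closed path would give a closed transversal.

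Take a cubical foliation chart with positively oriented transverse coordinate $f$. Straight segments in the chart show that

$$f(a)<f(b)\ \Longrightarrow\ a\prec b. \tag{6}$$

If $z\prec x$ and $x$ lies in the chart, the path passes through a point $a$ of the chart with $f(a)<f(x)$. Then $z\prec b$ for every $b$ in the chart with $f(b)>f(a)$. Consequently, $\{x:z\prec x\}$ is open and contains every plaque that it meets, so it is a union of leaves. The symmetric argument shows that $\{z:z\prec x\}$ is open.

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^N$, and define

$$P(x)=\begin{cases}\Gamma\{z\in M:z\prec x\},&x\in M,\\ 2,&x\notin M.\end{cases}$$

Then $P$ is constant on leaves. If $x\prec y$, every predecessor of $x$ precedes $y$. In addition, the nonempty open set $\{z:x\prec z\prec y\}$ contains no predecessor of $x$, by irreflexivity. Hence $P(x)<P(y)$.

Let $x\ne y$ satisfy $x_{-i}=y_{-i}$. If $u_i(x)=u_i(y)$, they lie on one indifference sphere, and $P(x)=P(y)$.

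Otherwise, assume $u_i(x)<u_i(y)$, so that $x\in M_i$. The forward flow line of $g_i$ from $x$ is positively transverse by Step 3. It stays in a compact upper level set and converges to the unique maximizer of $u_i(\cdot,x_{-i})$. There are three cases.

- If $y\in M_i$, the flow line meets the indifference sphere through $y$. Thus $x\prec y$.
- If $y\in M\setminus M_i$, the flow line converges to $y$. In a chart at $y$, the coordinate $f$ increases strictly to $f(y)$ along its tail. By (6), $x\prec y$.
- If $y\notin M$, then $P(x)\le1<P(y)$.

In every case $P(x)<P(y)$. Hence $P$ is an ordinal potential, and statements 1–4 are equivalent.

**Step 6: the second-order test.** Assume statements 1–4. At an active profile, Step 3 gives a covector that annihilates $\mathfrak g(x)$ and is positive on every $g_i$. Lemma 5 then gives (C2). So statement 5 holds, and it implies statement 6.

Assume statement 6. The analytic identities $\lambda_iA_{ij}=\lambda_jA_{ji}^\top$ then hold throughout some component of the regular set. By the rank hypothesis, each edge has a $2\times2$ minor of $\widetilde A_{ij}$ that is not identically zero on $X$. All edges therefore have rank at least two on a dense open set. Theorem 1 gives (C3) on that component, which implies statement 4. ∎

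### A.4 Proof of Corollary 3

Let $\rho\ge2$ be the lower bound on the ranks. Then all $d_i\ge2$. Fix either orientation of an edge $ij$ and an indifference sphere $L$ of $j$.

The derivative of $g_i|_L$ is $H_{ij}\Pi_j$, which has rank at least $\rho-1\ge1$. Hence $g_i$ is not identically zero on $L$. At a maximizer of $|g_i|^2$ on the compact set $L$, we have $g_i\ne0$ and $g_i^\top H_{ij}\Pi_j=0$. At that point,

$$A_{ij}=H_{ij}\Pi_j,\qquad \operatorname{rank}A_{ij}\ge\rho-1 .$$

The direction of $g_i$ thus varies along $L$, so $i$ responds to $j$. If $\rho\ge3$, the additional rank hypothesis of Theorem 2 holds as well. Both claims follow from that theorem. ∎

### A.5 Proof of Theorem 4

Assume either that $d=1$, $n\ge2$ and $k\ge2$, or that $n=d=k=2$. Lower orders are covered because a test of order $k$ is also a test of every higher order. Let

$$Q(x)=-\sum_{i=1}^n|x_i|^2+\sum_{i<n}\langle x_i,x_{i+1}\rangle ,$$

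a negative definite quadratic form. Fix $\eta>0$ so small that an analytic game belongs to $\mathcal G(n,d)$ whenever all its payoff Hessians are uniformly within $\eta$ of $\nabla^2Q$. The constants $c,C,m$ below do not depend on the base point $z$.

**Step 1: a family of ordinal potential games.** For a polynomial $p$ of degree at most $k$, let $\widehat p(t)$ be $e^{-|t|^2}$ times the degree-$k$ Taylor polynomial of $p(t)e^{|t|^2}$. Then $\widehat p$ has the same $k$-jet as $p$ at zero. Its derivatives of order at most two are bounded by $C|p|e^{-|t|^2/2}$, where $|p|$ is the norm of the coefficients.

Let $q=(q_0,\dots,q_n)$ be polynomials of degree at most $k$ with $q_0(0)=0$. Define

$$P^{z,q}(x)=Q(x)+\widehat q_0(x-z),$$

$$u_i^{z,q}(x)=P^{z,q}(x)+\widehat q_i\big(P^{z,q}(x)-Q(z),\ x_{-i}-z_{-i}\big).$$

For $|q|\le1$, we have $|\nabla P^{z,q}|^2\le C(1+|z|^2+|P^{z,q}-Q(z)|)$. The chain rule and Gaussian decay then give

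$$\|\nabla^2u_i^{z,q}-\nabla^2Q\|\le C|q|(1+|z|)^2 .$$

Consequently, for a sufficiently small $c>0$, the bound

$$|q|\le c(1+|z|)^{-2} \tag{7}$$

ensures that $u^{z,q}\in\mathcal G(n,d)$ and $|\partial_1\widehat q_i|<1$. In that case $P^{z,q}$ is an analytic ordinal potential of $u^{z,q}$.

**Step 2: the linearized jet map is onto at some point.** Let $\Psi(z,q)$ list the Taylor coefficients at $z$, up to order $k$, of $(u_i^{z,q}-Q)_i$. It is polynomial in $(z,q)$, and $\Psi(z,0)=0$. Its linear part $\Lambda(z)=\partial_q\Psi(z,0)$ sends $q$ to the jets of

$$q_0(x-z)+q_i\big(Q(x)-Q(z),\ x_{-i}-z_{-i}\big),\qquad i=1,\dots,n .$$

If $d=1$, choose $z$ with every $\partial_iQ(z)\neq0$. Each $(Q,x_{-i})$ is then a local coordinate system, so $\Lambda(z)$ is onto.

If $n=d=k=2$, choose $z_1=z_2\ne0$. For the game $(Q,Q)$, this profile is active and $A_{12}\ne0$. Let $R_1,R_2$ be the indifference fields of this game. By (1), the vectors $R_1$, $R_2$ and $[R_2,R_1]$ are independent at $z$.

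Let $W_i$ be the space of 2-jets at $z$ of functions of $(Q,x_{-i})$. Coordinates that straighten $R_i$ show that the annihilator of $W_i$ consists of the functionals

$$p\mapsto\partial_v(R_ip)(z)+a\,(R_ip)(z),\qquad v\in\mathbb R^4,\ a\in\mathbb R .$$

A functional annihilating both $W_1$ and $W_2$ gives an identity $\partial_vR_1+aR_1=\partial_wR_2+bR_2$ at $z$. Comparing second-order parts gives $v=tR_2(z)$ and $w=tR_1(z)$ for some scalar $t$. The identity becomes

$$t[R_2,R_1]+aR_1-bR_2=0\quad\text{at }z,$$

so $t=a=b=0$. Hence $W_1+W_2$ is the space of all 2-jets.

Given target jets $(j_1,j_2)$, write $j_1-j_2=w_1-w_2$ with $w_i\in W_i$. Add a common constant to $w_1$ and $w_2$ so that $q_0=j_1-w_1=j_2-w_2$ has zero constant term. Choosing $q_i$ to represent $w_i$ shows that $\Lambda(z)$ is onto.

**Step 3: perturbations whose jets are all realized.** By Step 2, $\Delta=\det(\Lambda\Lambda^\top)$ is a nonzero polynomial in $z$. The polynomial matrix $B=\Lambda^\top\operatorname{adj}(\Lambda\Lambda^\top)$ satisfies $\Lambda B=\Delta I$. Therefore

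$$\Psi(z,\Delta By)=\Delta^2\big(y+\Theta(z,y)\big),$$

where $\Theta$ is polynomial and vanishes to second order at $y=0$. For suitable $c$ and $m$, whenever $|w|\le c(1+|z|)^{-m}$, the map $y\mapsto w-\Theta(z,y)$ is a contraction of the ball of radius $2|w|$. Its fixed point gives a solution of

$$\Psi(z,q)=\Delta(z)^2w\qquad\text{with}\qquad |q|\le2|\Delta(z)|\,\|B(z)\|\,|w|. \tag{8}$$

For any polynomial $f$, put $h=\Delta^{k+2}fe^Q$ and

$$u^\varepsilon=(Q+\varepsilon h,\ Q,\dots,Q).$$

The Taylor coefficients of $(u_i^\varepsilon-Q)_i$ at $z$, up to order $k$, have the form $\Delta(z)^2w(z)$, where $w(z)$ is $\varepsilon e^{Q(z)}$ times a polynomial vector. The factor $e^{Q(z)}$ decays faster than any power of $|z|$. Hence, for all sufficiently small $\varepsilon>0$, (8) applies at every $z$ simultaneously, and its solution satisfies (7).

Every $k$-jet of $u^\varepsilon$ is thus the jet of a game in $\mathcal G(n,d)$ with an analytic ordinal potential. Since $\nabla^2h$ is bounded, $u^\varepsilon$ itself belongs to $\mathcal G(n,d)$ for small $\varepsilon$.

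**Step 4: an improvement cycle.** Consider the unilateral reflections

$$\sigma_1:\ x_1\mapsto x_2-x_1,\qquad \sigma_2:\ x_2\mapsto x_1+x_3-x_2,$$

where $x_3=0$ if $n=2$. Both preserve $Q$, and $\sigma_1\sigma_2$ has order three. Alternating them from a generic point traces a hexagon with six distinct vertices, at each of which $\Delta\neq0$.

Every vertex is an endpoint of exactly one move of player 1. By interpolation, choose $f$ so that $h=0$ at the start and $h=1$ at the end of each of these three moves. Under $u^\varepsilon$, player 1 gains $\varepsilon$ at each move, and player 2 is indifferent at each move.

For each move of player 2, from $a$ to $b$, add $\delta(b-a)$ to the coordinate $x_1$ at both endpoints. All moves remain unilateral, and player 2 now gains $\delta|b-a|^2$. For small $\delta>0$, the gains of player 1 remain positive. This is an improvement cycle of length six.

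By Step 3, any test of order $k$ would accept $u^\varepsilon$, which has no ordinal potential. Hence no such test exists. ∎
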